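# A Square-Root Law for the Regret of Channel Mismatch in Minimum Mean Square Error Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. signal of length $n$ and known distribution is observed through an unknown $L$-tap filter in white Gaussian noise. We study the *regret*, the mean square error per symbol in excess of that of the optimal nonlinear estimator that knows the filter. With $n$ training symbols, the taps can be learned with squared error $L/n$. We show that the worst-case regret is nevertheless of order $\min\{1,L/\sqrt n\}$. The upper bound holds for all centered inputs with bounded fourth moment and all channels whose frequency response is bounded away from zero. A matching lower bound holds for $L\ge C(n\log n)^{1/4}$ consecutive taps. Hence the sample complexity of deconvolution is quadratic in the channel length, although that of channel estimation is linear. With suitably spread delays, the same rate occurs for binary inputs at bounded signal-to-noise ratio. It also governs fully blind deconvolution, up to a logarithmic factor.

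## I. Introduction

Suppose that a receiver observes a filtered and noisy version of a signal. It knows the statistics of the signal, but it has to learn the filter, either from training symbols or blindly. How much data does it need before it recovers the signal nearly as well as a receiver that knows the filter?

Fozunbal [1] raised this question for blind deconvolution and dereverberation, and called the additional error *regret*. He treated a single unknown gain, obtained bounds of order $1/n$ in terms of Fisher information, and left finite impulse response channels for future work. His analysis suggests that $L$ taps should cost a regret of order $L/n$.

We prove that the worst-case order is $L/\sqrt n$. The cause is a phase transition. A long filter can act on an uncoded i.i.d. input as a good error-correcting code, so that the minimum mean square error (MMSE) drops abruptly when the received information exceeds the input entropy. That information fluctuates by about $\sqrt n$ nats, and uncertainty about the taps costs about $L$ nats. With probability of order $L/\sqrt n$, the informed receiver therefore decodes while the uninformed one fails. Most of our work goes into proving this for a time-invariant filter and a memoryless source.

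Known relations between estimation and information [2], [3] control the excess error after integration over the signal-to-noise ratio (SNR). We need it at a fixed SNR. Phase transitions of the MMSE are known for random codes and random measurement matrices [4], [5]. Their width is bounded in [6], and the $\sqrt n$ fluctuations are those of finite-blocklength coding [7]. Work on training [8] and on universal decoding for intersymbol interference [9] concerns rates and error exponents of coded inputs. To our knowledge, the minimax regret against the nonlinear MMSE estimator has not been determined for channels of growing length.

## II. Setup

Indices lie in $\mathbb Z_n$ and convolutions are circular. A filter $h$ has circulant matrix $H$ and frequency response $\hat h(\omega)=\sum_k h_ke^{-ik\omega}$, $\omega\in 2\pi\mathbb Z_n/n$. We write $\tilde x$ for the unitary Fourier transform of a signal $x$. Logarithms are natural. Constants $c,C>0$ are absolute unless stated otherwise.

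Consider the system
$$Y=HX+V,\qquad V\sim\mathcal N(0,I_n),$$
where $X$ has i.i.d. entries with a known law $P$. Let $\mathcal P$ be the class of zero-mean laws with fourth moment at most $4$. The filter is supported on a known set $D$ of $L$ delays and belongs to
$$\mathcal H(D,M)=\{h:\ \operatorname{supp}h\subset D,\ \ 1\le|\hat h(\omega)|\le M\text{ for all }\omega\},\qquad M\le\infty .$$

A training block of $n$ unit-power symbols with flat spectrum is equivalent to the observation
$$O=h+N/\sqrt n,\qquad N\sim\mathcal N(0,I_n).$$
Here $X,V,N$ are independent. The restriction $O_D$ is an efficient estimate of $h$, with mean square error $L/n$.

The informed estimator is $\phi_h(Y)=\mathbb E_h[X|Y]$. By orthogonality, the regret of an estimator $\phi(Y,O)$ is
$$R(\phi,h)=\tfrac1n\mathbb E\|X-\phi\|^2-\tfrac1n\mathbb E\|X-\phi_h\|^2=\tfrac1n\mathbb E\|\phi-\phi_h\|^2 .$$
The minimax regret is
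$$R_n(P,D,M)=\inf_\phi\sup_{h\in\mathcal H(D,M)}R(\phi,h).$$

Without training, delay and possibly sign are unidentifiable. The blind regret is therefore
$$R^{\rm b}_n(P,D,M)=\inf_\phi\sup_{h\in\mathcal H(D,M)}\tfrac1n\mathbb E\min_U\|U\phi(Y)-\phi_h(Y)\|^2,$$
where $U$ ranges over the $2n$ signed cyclic shifts.

## III. Regret with Training

### A. Upper Bound

We first consider estimation of $S=HX$ under a prior on $h$. The following identity is a variant of the I-MMSE relation [2].

**Lemma 1.** *Let $h$ have a finitely supported prior, and let $\imath=\log\frac{p(h|X,Y,O)}{p(h|Y,O)}$. Then*
$$\mathbb E\|H\phi_h(Y)-\mathbb E[S|Y,O]\|^2=\mathbb E\|S-\mathbb E[S|X,Y,O]\|^2+\mathbb E\big[(\|V\|^2-n)\,\imath\big]. \tag{1}$$
*The same holds with $O$ omitted.*

*Proof:* See Appendix A.

The first term on the right is at most $L$, as a parameter count predicts. The second involves the information that the input carries about the channel given the output. It is the counterpart of the conditional Fisher information in [1], and here it is multiplied by a fluctuation of size $\sqrt n$.

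**Theorem 1.** *For every $P\in\mathcal P$ and every set $D$ of $L$ delays,*
$$R_n(P,D,\infty)\le C\min\{1,L/\sqrt n\}.$$

*Proof:* See Appendix B.

**Example (Gaussian Input).** For $P=\mathcal N(0,1)$, the estimator $\phi_h$ is the filter with response $f(\hat h)$, where $f(z)=\bar z/(1+|z|^2)$. One has $|f(z)-f(z')|^2(1+|z|^2)\le|z-z'|^2$. Substituting $O_D$ for $h$ therefore gives regret at most $L/n$. The next two theorems show that discrete inputs can behave very differently.

### B. Consecutive Taps

**Theorem 2.** *Let $D=\{0,\dots,L-1\}$, with $L\le n$ and $n$ sufficiently large.*

*(a) If $L\ge C(n\log n)^{1/4}$, then*
$$\sup_{P\in\mathcal P}R_n(P,D,\infty)\ge c\min\{1,L/\sqrt n\}.$$

*(b) If $L\ge C\sqrt n$, then $R_n(P,D,n^C)\ge c$ for some $P\in\mathcal P$ that is uniform on at most $n^C$ points.*

*Proof:* See Appendix C.

Since the regret is monotone in $L$, Theorems 1 and 2 settle the distribution-free sample complexity.

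**Corollary.** *For $L$ consecutive taps, $\sup_{P\in\mathcal P} R_n(P,D,\infty)\to0$ if and only if $L=o(\sqrt n)$. For fixed small $\varepsilon$ and large $L$, the block length needed to guarantee regret $\varepsilon$ is of order $L^2/\varepsilon^2$.*

### C. Binary Input

In Theorem 2, the constellation and the gain grow with $n$. Neither has to grow if the delays are spread out.

**Theorem 3.** *Let $P$ be uniform on $\{\pm1\}$, and fix $r\ge2$. There are constants $c_r>0$ and $M_r<\infty$ with the following property. Let $n$ be a sufficiently large product of $r$ distinct primes that lie within a factor $2$ of each other, and let $4rn^{1/r}\le L\le n$. Then some set $D$ of $L$ delays satisfies*
$$R_n(P,D,M_r)\ge c_r\min\{1,L/\sqrt n\}.$$

*Proof:* See Appendix D.

## IV. Blind Regret

**Theorem 4.** *(a) Let $P$ be bounded, centered and nondegenerate, and let $k\ge3$ be the order of a nonzero cumulant of $P$. For every $M<\infty$ and every set $D$ of $L$ delays,*
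$$R_n^{\rm b}(P,D,M)\le C_{P,M}\,\frac{(L+\log^kn)\log n}{\sqrt n}.$$

*(b) Theorem 3 also holds for $R^{\rm b}_n$.*

*Proof:* See Appendix E.

Thus, in the setting of Theorem 3, the absence of training changes the worst-case regret by at most a factor of order $\log n$.

## V. Recap and Conclusion

The worst-case price of not knowing an $L$-tap channel is of order $L/\sqrt n$. When $L\ll n\ll L^2$, the channel can be estimated with vanishing error, yet no estimator can guarantee the performance of the informed receiver.

For consecutive taps, two cases remain open: the exact rate when $L$ is below $(n\log n)^{1/4}$, and the rate for a fixed constellation at bounded gain. Our upper bounds make no claim of computational efficiency.

## Appendix: Proofs

We use the I-MMSE relation [2] in the form
$$\frac{d}{ds}I(S;\sqrt sS+V\,|\,O)=\tfrac12\,\mathbb E\big\|S-\mathbb E[S\,|\,\sqrt sS+V,O]\big\|^2 .$$
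The standard concentration inequalities used below can be found in [10]. We write $b_k=(\delta_k-\delta_{-k})/\sqrt2$, where $\delta_k$ is the unit impulse at $k$.

### A. Proof of Lemma 1

Let $f(y)=\log p(h|y,O)$, $S_h=\mathbb E[S|Y,h,O]$ and $\bar S=\mathbb E[S|Y,O]$. Differentiating the Gaussian kernel gives $\nabla f(Y)=S_h-\bar S$. This vector has mean zero given $(Y,O)$, so
$$\mathbb E\langle V,\nabla f(Y)\rangle=\mathbb E\langle Y-S_h,S_h-\bar S\rangle=-\mathbb E\|S_h-\bar S\|^2 .$$
Both $f(Y)$ and $\nabla f(Y)$ are square integrable. Gaussian integration by parts in $V$ yields
$$\mathbb E\|S_h-\bar S\|^2=-\mathbb E\big[(\|V\|^2-n)\log p(h|Y,O)\big].$$
The same computation applies with $(X,O)$ in place of $O$, and then $S_h=S$. Subtracting the two identities gives (1). ∎

### B. Proof of Theorem 1

**Proposition B.1.** *In Lemma 1, let $Z$ be a function of $h$ with at most $J$ values. Let $h'$ be a conditionally independent copy of $h$ given $(O,Z)$. Then (1) is at most*
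$$L+C\sqrt n\,\Big(1+\log J+n\big(\mathbb E\|h-h'\|^4\big)^{1/2}\Big).$$

*Proof.* Given $X$, the vector $S$ lies in a known subspace of dimension at most $L$. Projecting $Y$ onto it bounds the first term of (1) by $L$. The second term is at most $(2n\,\mathbb E\imath^2)^{1/2}$.

Since $\mathbb Ee^{-\imath}\le1$, the negative part of $\imath$ has bounded second moment. For the positive part, put $\imath'=\log\frac{p(h|O,Z)}{J\,p(h|Y,O)}$. Then $\mathbb Ee^{\imath'}\le1$, and
$$\imath\le \imath'+\log J+\log\frac{p(h|X,Y,O,Z)}{p(h|O,Z)} .$$
With $d=h-h'$, Jensen's inequality bounds the last term by
$$\mathbb E_{h'}\big[\langle d*X,V\rangle+\tfrac12\|d*X\|^2\big].$$
The filter $d$ is independent of $(X,V)$, and $\mathbb E_X\|d*X\|^4\le Cn^2\|d\|^4$. The claim follows. ∎

Take $Z$ constant. Both $\|h-O_D\|$ and $\|h'-O_D\|$ are distributed as $\|N_D\|/\sqrt n$. Hence (1) is at most $CL\sqrt n$ for every finite prior.

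The risk $\mathbb E_h\|\psi-H\phi_h\|^2$ is convex in $\psi$. By the separating hyperplane theorem, every finite set of channels admits an estimator with risk at most $CL\sqrt n$ at each of them. Exhaust a countable dense set of channels, and take a weak limit of these estimators in $L^2_{\rm loc}$. This is possible because the data densities are positive and continuous. Lower semicontinuity preserves the bound on the dense set. Fatou's lemma extends it to all $h$, since $\phi_h$ and the densities are pointwise continuous in $h$. We obtain $\psi(Y,O)$ with
$$\sup_h\mathbb E_h\|\psi-H\phi_h\|^2\le CL\sqrt n. \tag{2}$$

Let $\bar h$ be a point of $\mathcal H(D,\infty)$ nearest to $O_D$, and set $\phi=\bar H^{-1}\psi$. Then
$$\|\phi-\phi_h\|\le\|\psi-H\phi_h\|+\|(H-\bar H)\phi_h\|.$$
Since $\bar h$ is independent of $(X,Y)$, we have $\mathbb E\|(H-\bar H)\phi_h\|^2\le\mathbb E\|(H-\bar H)X\|^2\le8L$. This gives regret at most $CL/\sqrt n$. The estimator $\phi=0$ has regret at most $2$. ∎

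### C. Proof of Theorem 2

We construct a filter and a constellation whose decoding threshold matches that of a Gaussian random code. The proof is a Peierls argument in a random field, in the spirit of Imry and Ma [11]. The parameters are as follows, where $C_1,C_2$ are large constants.

- Case (a): $K=1$, $\ m=\min\{\lfloor (L-1)/2\rfloor,\lfloor\sqrt n\rfloor\}$, $\ \ell=\lfloor m/20\rfloor$.
- Case (b): $m=\lceil C_1\log n\rceil$, $\ K=\lceil C_2\sqrt n/m\rceil$, $\ \ell=\lfloor\sqrt n/20\rfloor$.

Define $h=h_0+g$ by
$$p(\omega)=32\sin^2\tfrac\omega2+32\sin^2\tfrac{K\omega}2,\qquad \hat h_0=1+p^m,\qquad g=\sum_{k=1}^\ell\theta_kb_k,\quad\theta\sim\mathcal N(0,I_\ell/n).$$
The support of $h$ lies in $[-mK,mK]$. A known shift, which does not affect regret, moves it into $D$. Note that $\hat h_0$ is real and $\hat g$ is imaginary.

Call $g$ *good* if $\sum_\omega|\hat g|^4\le\frac14$ and $\sum_\omega|\hat g|^2\le2\ell$. The first sum has mean at most $12\ell^2/n$, and the second is $\chi^2_\ell$. So $g$ is good with probability at least $\frac12$. For good $g$ we have $1\le|\hat h|\le A:=3\cdot64^m$.

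Put $Q_0=I+H_0^2$, $Q_h=I+H^\top H=Q_0+G^\top G$, and $\mathcal C(Q)=\frac1{2n}\log\det Q$. Three facts hold for good $g$.

**(F1)** $10^m\le e^{\mathcal C(Q_0)}\le A$, and $0\le n(\mathcal C(Q_h)-\mathcal C(Q_0))\le\ell$.

For the lower bound, the symbol of $Q_0^{1/2}$ is at least $((1+p)/2)^m$. Now use concavity of the logarithm and
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+64\sin^2\tfrac\omega2\big)\,d\omega=\log\frac{33+\sqrt{65}}2\in(\log20.5,\ \log21). \tag{3}$$

**(F2)** At least $2\alpha n$ eigenvalues of $Q_0$ are at most $5$, where $2\alpha=26^{-2}$.

Indeed, by the pigeonhole principle, that many frequencies have both $\omega$ and $K\omega$ within $\frac14$ of $2\pi\mathbb Z$. At these frequencies $p\le1$.

**(F3)** If the spectral ratio of two centered stationary Gaussian laws lies in $[1,1+|\hat g|^2]$, their likelihood ratio has second moment at most $\prod_\omega(1-|\hat g|^4)^{-1/2}\le2$.

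Below, $Q$ is either $Q_0$ or $Q_h$ with $g$ good. For $T\subset\mathbb Z_n$, let $Q_T$ be the principal submatrix. Let $E_T$ and $\Pi_T$ be the orthogonal projections onto $\mathbb R^T$ and $Q^{1/2}\mathbb R^T$. Set
$$\sigma(T)=\tfrac12\log\det Q_T-|T|\,\mathcal C(Q),\qquad|\partial T|=|T\triangle(T+1)|+|T\triangle(T+K)|.$$

**Proposition C.1.** *We have $\sigma(T)\ge cm|\partial T|$ and $\|\Pi_T-E_T\|_F^2\le4\sigma(T)$.*

*Proof.* Let $B$ be positive definite. The integral formula for the logarithm and block inversion give
$$\begin{aligned}\log\det B_T-\operatorname{tr}(\log B)_T&=\int_0^\infty\operatorname{tr}\big[((B+t)^{-1})_T-(B_T+t)^{-1}\big]dt\\&\ge\int_0^\infty\frac{\|B_{T,T^c}\|_F^2}{(\|B\|+t)^3}\,dt=\frac{\|B_{T,T^c}\|_F^2}{2\|B\|^2}.\end{aligned} \tag{4}$$

Take $B=Q^{1/2m}$. Its symbol lies between $\max(1,p)$ and $6^{1/2m}\max(1,p)$, and so is within $2$ of $p$. Hence $\|B\|\le66$, and the entries of $B$ at lags $1$ and $K$ have modulus at least $6$. Operator concavity gives $B_T\preceq(Q_T)^{1/2m}$. Thus $\sigma(T)$ is at least $m$ times the left side of (4), which proves the first claim.

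Next, $(\Pi_T)_T=(Q^{1/2})_TQ_T^{-1}(Q^{1/2})_T$. Therefore
$$\|\Pi_T-E_T\|_F^2=2\operatorname{tr}\big(I-(\Pi_T)_T\big)\le-2\log\det(\Pi_T)_T\le4\sigma(T),$$
where the last step uses (4) with $B=Q^{1/2}$. ∎

At most $2(2n)^j$ sets have $|\partial T|=j$. For any fixed $c'>0$, it follows that
$$\sum_{T\ne\emptyset,\mathbb Z_n}e^{-c'\sigma(T)}\le n^{-20} \tag{5}$$
once $m/\log n$ is large enough.

For $W\in\mathbb R^n$, let $\eta_i=(W_i^2-1)/2$, with average $\bar\eta$. Call $W$ *regular for $Q$* if, for every $T\neq\emptyset,\mathbb Z_n$, each of the following is at most $\sigma(T)/10$:
$$\text{(i) }\Big|\sum_{i\in T}(\eta_i-\bar\eta)\Big|,\qquad\text{(ii) }\tfrac12\big|W^\top(\Pi_T-E_T)W\big|,\qquad\text{(iii) }|\bar\eta|\,|T|\,\mathbf 1\{|T|\le(1-\alpha)n\}.$$

**Proposition C.2.** *A standard Gaussian vector fails to be regular with probability at most $n^{-2}$ in case (a). In case (b), this probability is below any prescribed constant if $C_2$ is large.*

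*Proof.* The matrix $\Pi_T-E_T$ has trace zero and norm at most one. By Proposition C.1 and Bernstein's inequality, (ii) fails for a given $T$ with probability at most $2e^{-c\sigma(T)}$. Now apply (5). It remains to treat (i) and (iii).

*Case (a).* With probability at least $1-n^{-3}$, every interval $I$ satisfies
$$\Big|\sum_I\eta_i\Big|\le C\sqrt{\max(|I|,\log n)\log n}.$$
The same bound then holds for $\eta-\bar\eta$.

The sets $T$ and $T^c$ split the cycle into $j=|\partial T|/2$ intervals. Call such an interval *long* if its length is at least $\Lambda=c_0m^2/\log n$, where $c_0$ is a small constant. Note that $\Lambda>2m$. Reassign each short interval to the side, $T$ or $T^c$, of the nearest long interval on its left. If there is no long interval, assign everything to $T^c$. The modified $T$ consists of $v$ intervals, where $v=0$ if it is $\emptyset$ or $\mathbb Z_n$. Thus
$$\text{(i)}\le Cj\sqrt{\Lambda\log n}+Cv\sqrt{n\log n}.$$
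The first term is at most $\sigma(T)/20$ for small $c_0$. Since $m^2$ exceeds a large multiple of $\sqrt{n\log n}$, the second term is controlled by the bound
$$\sigma(T)\ge cm^2v, \tag{6}$$
which we now prove.

Let $v\ge1$. By (F1), it suffices to treat $Q_0$. There are $v$ long gaps that cut $T$ into $v$ pieces, each with at least $\Lambda$ points. Since $Q_0$ has bandwidth $2m$, the matrix $(Q_0)_T$ is block diagonal over these pieces. Each block is a principal submatrix of the infinite Toeplitz matrix with the same symbol.

Let $\mathcal C_\infty$ be half the average of the logarithm of this symbol over the whole circle. That logarithm has total variation $O(m)$, so $n|\mathcal C_\infty-\mathcal C(Q_0)|\le Cm$. By (3), $\mathcal C_\infty\le m\log21+1$. By Szegő's prediction bound, every Cholesky pivot of each block, in the natural order, is at least $e^{2\mathcal C_\infty}$.

Nazarov's inequality [12] states that a trigonometric polynomial $f$ with $k$ nonzero coefficients $a_i$ satisfies
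$$\sum_i|a_i|\le(C/|E|)^{k-1}\sup_E|f|$$
for every measurable subset $E$ of the circle. Apply it to the half of the arc $\{p\ge32\}$ on which $|f|$ is smallest. It follows that every $k\times k$ principal submatrix of a block has least eigenvalue at least $32^{2m}e^{-Ck}$.

Use this bound for the first $k=\lfloor\epsilon m\rfloor$ points of each piece, and the pivot bound for the remaining points. We get
$$\sigma(T)\ge vk\big(m\log\tfrac{32}{21}-Ck-1\big)-Cm .$$
A small constant $\epsilon$ gives (6).

For (iii), the case $v\ge1$ follows from (6). If $v=0$, one of $T,T^c$ has only short intervals. For $|T|\le(1-\alpha)n$ this gives $|T|\le j\Lambda/\alpha$, and hence $|\bar\eta||T|\le C\sqrt{j\Lambda\log n}\le\sigma(T)/10$.

*Case (b).* Let $\Delta$ be the Laplacian of the graph with steps $\pm1,\pm K$. Its symbol is $p/8$. Let $\kappa$ be the uniform probability vector on $\{0,\dots,K^2-1\}$, and solve $\Delta f=\eta-\kappa*\eta$.

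The difference of $f$ across an edge has the form $\sum_i a_i\eta_i$, where $|\hat a|\le C\min(K,p^{-1/2})$. For $x\ge1/K$, the number of frequencies with $p\le x^2$ is at most
$$C(1+xK)(1+xn/K)\le Cx^2n.$$
Hence $\sum a_i^2\le C\log n$ and $\max|a_i|\le C$. By Bernstein's inequality, all edge differences are at most $C\log n$ with probability $1-o(1)$. Summing $\Delta f$ over $T$ gives
$$\Big|\sum_T(\eta-\kappa*\eta)\Big|\le C|\partial T|\log n .$$

By Kolmogorov's inequality, all partial sums of $\eta$ have modulus at most $t\sqrt n$ with probability at least $1-t^{-2}$. The $\kappa$-smoothing of $\mathbf 1_T$ has total variation $|T\triangle(T+K^2)|/K^2\le|\partial T|/K$. Summation by parts gives
$$\Big|\sum_T(\kappa*\eta-\bar\eta)\Big|\le2t\sqrt n\,|\partial T|/K .$$
These two bounds and Proposition C.1 prove (i) for large $C_1,C_2$.

Finally, $|T\triangle(T+u)|\le(n/K)|\partial T|$ for every $u$. Averaging over $u$ gives $|\partial T|\ge2K|T||T^c|/n^2$, which proves (iii). ∎

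We next choose the constellation. Let $\gamma$ be the standard normal density, and let $R=10\sqrt{\log n}$. Divide $[-R,R]$ into $q_1=n^{100}$ *cells* of equal Gaussian mass. Divide each cell into $q_2=\lceil e^{\mathcal C(Q_0)}/q_1\rceil$ *strata* of equal mass. With $q=q_1q_2$,
$$0\le n(\log q-\mathcal C(Q_0))\le1. \tag{7}$$
Cells have length at most $n^{-40}$, and strata have length between $1/q$ and $n^{60}/q$. Also partition $\mathbb R$ into *bins* of length $\delta=n^{-40}/A$.

**Proposition C.3.** *One can choose a point $x_j$ in each stratum so that, for every cell $I$ and bin $J$,*
$$\#\{(j,k):\ j\ne k,\ x_j\in I,\ x_k-x_j\in J\}\le(1+1/n)\,\mu,\qquad\mu=q_2q\delta\min_{I+J}\gamma .$$

*Proof.* Draw the points independently from $\gamma$ restricted to their strata. Only the at most $An^C$ pairs $(I,J)$ for which $I+J$ meets $[-R,R]$ matter. For these, the expected count is at most $(1+n^{-2})\mu$. By (F1), $\mu\ge(3/2)^mn^{-C}$.

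Discard the indicators in the count that vanish identically. Since $\delta\le1/q$, each point enters at most $n^C$ of the others. Janson's inequality [13] concerns a sum of indicators with mean at most $\mu'$ and a dependency graph of degree less than $d$. It states that the sum exceeds $(1+\epsilon)\mu'$, for $\epsilon\le1$, with probability at most $e^{-c\epsilon^2\mu'/d}$. A union bound finishes the proof. ∎

Let $P$ be uniform on these points. Its mean is $o(1)$ and its fourth moment is $3+o(1)$. Centering $P$ puts it in $\mathcal P$. Because $\hat g(0)=0$, centering only translates $X$ and $Y$ by known vectors, so we work with the uncentered law.

Generate $X$ from $\xi\sim\mathcal N(0,I_n)$ as follows. Choose $X_i$ uniformly among the points in the cell of $\xi_i$, or among all points if $|\xi_i|>R$.

**Step 1: first moment.** For $F\in\{H,H_0\}$, consider the sum over constellation vectors
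$$Z_F=\sum_{x\ne X}\exp\tfrac12\big(\|Y-FX\|^2-\|Y-Fx\|^2\big).$$
Put
$$V_F=V+(H-F)\xi,\qquad Q=I+F^\top F,\qquad W_F=Q^{-1/2}(F^\top V_F-\xi).$$
Condition on $(g,\xi,V)$, with $g$ good, $\|\xi\|_\infty\le R$ and $\|V\|\le2\sqrt n$.

The terms with $\|Y-Fx\|>n$ total at most $q^ne^{-n^2/4}\le e^{-n}$. In every other term, replace $Y-FX$ by $V_F$, and move the nonzero coordinates of $z=x-X$ arbitrarily within their bins. This changes the exponent by $o(1)$.

Group these terms by $T=\operatorname{supp}z$ and by bins. The $X_i$ are conditionally independent, so Proposition C.3 gives
$$\mathbb E[Z_F\,|\,g,\xi,V]\le e^{-n}+6\sum_{T\ne\emptyset}w_F(T), \tag{8}$$
where
$$\begin{aligned}w_F(T)&=q^{|T|}\int_{\mathbb R^T}e^{\langle Fz,V_F\rangle-\|Fz\|^2/2}\prod_{i\in T}\gamma(\xi_i+z_i)\,dz\\&=q^{|T|}(\det Q_T)^{-1/2}\exp\tfrac12\big(\|\Pi_TW_F\|^2-\|\xi_T\|^2\big).\end{aligned}$$

Let $Z_F'$ be the part of $Z_F$ with $\|x-X\|^2\le4\beta n$, for a small constant $\beta$. Insert the factor $e^{(5\beta n-\|z\|^2)/2}$ in the integral. This shows that (8) holds for $Z'_F$ with any of the $w_F(T)$ multiplied by
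$$e^{3\beta n}\det(I+Q_T^{-1})^{-1/2}. \tag{9}$$

If $W_F$ and $\xi$ are regular for $Q$, then
$$\log w_F(T)\le\tfrac{|T|}n\log w_F(\mathbb Z_n)-\tfrac12\sigma(T)\qquad\text{for all }T, \tag{10}$$
$$\log w_F(T)\le|T|(\log q-\mathcal C(Q))-\tfrac12\sigma(T)\qquad\text{for }|T|\le(1-\alpha)n. \tag{11}$$

Given $g$, the vector $W_H$ is standard Gaussian, and $W_{H_0}$ is stationary Gaussian with spectrum in $[1,1+|\hat g|^2]$. By (F3), Proposition C.2 applies to $W_{H_0}$ with the failure probability $\epsilon$ replaced by $\sqrt{2\epsilon}$.

**Step 2: the informed receiver decodes.** Let $a=\ell/100$ and
$$\Gamma=\log w_H(\mathbb Z_n)=n(\log q-\mathcal C(Q_h))+\tfrac12\big(\|W_H\|^2-\|\xi\|^2\big).$$
For good $g$, the first term lies in $[-\ell,1]$. In an eigenbasis of $Q_h$, the second is a sum of $n$ independent centered variables, with variances in $[\frac12,1]$ and bounded third moments. By the Berry–Esseen theorem, the event
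$$\mathcal E=\{g\text{ good},\ -2a\le\Gamma\le-a\}$$
has probability at least $c\ell/\sqrt n$. The exceptional events in Step 1 and below have total probability at most half of this. In case (b), this determines $C_2$.

On $\mathcal E$, the bounds (5), (8) and (10) give $Z_H\le n^{-5}$ outside an exceptional event. Then $\|\phi_h(Y)-X\|\le1$.

**Step 3: approximate recovery implies exact recovery.** Take $F=H_0$. Sets with $|T|\le(1-\alpha)n$ are controlled by (5), (7) and (11).

For larger $T$, (F2) and interlacing show that $Q_T$ has at least $\alpha n$ eigenvalues that are at most $5$. So (9) is at most $e^{-cn}$ for small $\beta$. Moreover, $\|W_{H_0}\|^2-\|\xi\|^2\le n^{2/3}$ outside an exceptional event, and then $w_{H_0}(T)\le e^{o(n)}$ by (10). Hence $Z'_{H_0}<1$ outside an exceptional event.

Given an estimator $\phi(Y,O)$, let $x^*$ minimize $\|Y-H_0x\|$ over constellation vectors with $\|x-\phi\|^2\le\beta n$. If $Z'_{H_0}<1$ and $\|\phi-X\|^2\le\beta n$, then $x^*=X$.

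**Step 4: the uninformed receiver fails.** Let $\gamma_Q$ be the density of $\mathcal N(0,Q)$, and put
$$\Gamma'=n\log q-\log\frac{p(Y|X,O)}{\gamma_{Q_0}(Y)} .$$
Summing over the disjoint decoding regions, as in the Verdú–Han converse [14], gives
$$\mathbb P(x^*=X,\ \Gamma'\ge a)\le e^{-a}. \tag{12}$$

Let $Y^\circ=H\xi+V$. The identity $\|Q_h^{-1/2}Y^\circ\|^2+\|W_H\|^2=\|\xi\|^2+\|V\|^2$ yields
$$\Gamma'=\Gamma+\log\frac{p(Y|X,h)}{p(Y|X,O)}-\log\frac{\gamma_{Q_h}(Y^\circ)}{\gamma_{Q_0}(Y^\circ)}+o(1).$$
By (F3), the last logarithm exceeds $a$ with probability at most $2e^{-a}$.

The first logarithm equals $\log[p(\theta|X,Y,O)/p(\theta|O)]$. Both laws are Gaussian, so it equals
$$\tfrac12\log\det\Big(I+\frac{B^\top B}{2n}\Big)+\tfrac12(\chi-\chi').$$
Here $B$ has columns $b_k*X$, and each of $\chi,\chi'$ has law $\chi^2_\ell$. With probability $1-O(n^{-2})$, all entries of $B^\top B/n-I$ are $O(\sqrt{\log n/n})$. Its squared Frobenius norm is then $o(\ell)$, so at least half of the eigenvalues of $B^\top B/n$ exceed $\frac12$. Thus the first logarithm is at least $5a$ outside an exceptional event.

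Consequently, $\Gamma'\ge a$ on $\mathcal E$ outside the exceptional events. Combining Steps 2 and 3 with (12), we obtain
$$\mathbb P\big(g\text{ good},\ \|\phi-\phi_h\|\ge\sqrt{\beta n}-1\big)\ge c\ell/\sqrt n .$$
So some good $g$ has $R(\phi,h)\ge c\ell/\sqrt n$. In case (b), both $A$ and $q$ are at most $n^C$. ∎

### D. Proof of Theorem 3

Let $A$ be a large constant depending on $r$, and set
$$\nu=\frac1{20r\log(2rA)},\qquad\rho_1=(\nu/2)^{11},\qquad d_1=(\rho_1/4)^r,\qquad d_0=A^{-4}.$$
As $A$ grows, $d_1$ decays only as a power of $\log A$. Write $X_T$ for $X$ with its entries outside $T$ set to zero.

**Proposition D.1.** *Fix $\rho_0>0$. For large odd $m$, there is a symmetric set $\Omega$ of at most $2\nu m$ frequencies of $\mathbb Z_m$ with the following property. For uniform $X\in\{\pm1\}^m$, except with probability exponentially small in $m$, every $T$ of density $\rho\in[\rho_0,\rho_1]$ satisfies*
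$$\sum_{\omega\in\Omega}|\widetilde{X_T}(\omega)|^2\ge\rho^{5/4}m .$$

*Proof.* Let $\kappa=\rho^{1/32}$. Call $z\in\{0,\pm1\}^m$ of weight $\rho m$ *spread* if $|\tilde z|^2\ge\kappa\rho$ at $\kappa^4m$ or more frequencies.

Include each pair $\pm\omega$ in $\Omega$ independently with probability $\nu$. Except with probability $e^{-\nu\kappa^4m/16}$, a given spread vector has energy at least $\frac\nu2\kappa^5\rho m\ge\rho^{5/4}m$ in $\Omega$. There are at most $(2e/\rho)^{\rho m}$ vectors of weight $\rho m$. A union bound therefore gives one $\Omega$, of size at most $2\nu m$, that works for all spread vectors.

We count the remaining vectors by Maurey's sampling method. Such a vector is $z=u+e$, where $u$ has fewer than $\kappa^4m$ nonzero Fourier coefficients and $\|e\|^2\le\kappa\rho m$. Keep each entry of $z$ with probability $\kappa$ to obtain $z^\circ$, and put $f=z^\circ/\kappa-z$. By Markov's inequality, some outcome has weight at most $3\kappa\rho m$ and satisfies
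$$\sum_\omega|\tilde f|^4\le C(\rho/\kappa)^2m.$$
By the Cauchy–Schwarz inequality, $f$ then has energy at most $C\kappa\rho m$ on any $2\lceil\kappa^4m\rceil$ frequencies.

Keep the $\lceil\kappa^4m\rceil$ largest Fourier coefficients of $z^\circ/\kappa$. The distance of the result from $u$ is at most twice the norm of $e+f$ on the union of their two frequency supports. Its squared distance from $z$ is therefore at most $C\kappa\rho m$, and rounding recovers $z$ in all but $C\kappa\rho m$ places.

So $z$ is described by $z^\circ$ and these corrections. The number of vectors that are not spread is thus at most
$$\exp\Big(C\kappa\rho m\log\frac1{\kappa\rho}\Big)\le2^{\rho m/2}.$$
Each has the form $X_T$ with probability $2^{-\rho m}$. ∎

Identify $\mathbb Z_n$ with the product of its $r$ prime-order factors. Let $\Pi_j$ be the projection onto the frequencies of Proposition D.1 along the $j$th factor, with $\rho_0=d_0/(4r)$. Put
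$$H_*=I+A\sum_{j=1}^r\Pi_j .$$
This is an even filter with at most $2rn^{1/r}\le L/2$ taps.

For $Y=\sqrt sH_*X+V$, let $e^{-\Phi(s)}$ be the posterior mass of the Hamming ball of radius $d_0n$ around $X$.

**Proposition D.2.** *There are $s\in[1,A]$ and a constant $t\ge4$, depending only on $A$ and $r$, such that the following holds with probability at least $1-d_0-o(1)$. We have $t\sqrt n/2\le\Phi(s)\le2t\sqrt n$, and the ball of radius $d_1n$ around $X$ has posterior mass at most $2e^{-\Phi(s)}$.*

*Proof.* With probability $1-o(1)$, the conclusion of Proposition D.1 holds on every axis-parallel line. Let $T$ have density $\rho\in[d_0,d_1]$.

In each direction, at most a fraction $\rho/\rho_1$ of the lines have $T$-density above $\rho_1$. By the Loomis–Whitney inequality, the points all of whose lines are of this kind have density at most $(\rho/\rho_1)^{r/(r-1)}\le\rho/4$. At most a quarter of $T$ lies on lines of density below $\rho/(4r)$. So half of $T$ lies on lines with density in $[\rho/(4r),\rho_1]$. Hence
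$$\|H_*X_T\|^2\ge A^2\sum_j\|\Pi_jX_T\|^2\ge\tfrac12A^2\Big(\frac{\rho}{4r}\Big)^{1/4}|T|\ge c_rA|T|.$$

The log-likelihood ratio of $X-2X_T$ against $X$ is
$$\lambda_T=-2\sqrt s\,\langle H_*X_T,V\rangle-2s\|H_*X_T\|^2,$$
and $\mathbb E_Ve^{\lambda_T/2}=e^{-s\|H_*X_T\|^2/2}$. There are at most $(e/d_0)^k$ sets of size $k\ge d_0n$. So the sum of $e^{\lambda_T}$ over densities in $[d_0,d_1]$ tends to zero in probability. This proves the assertion about the larger ball.

The variable $\Phi$ is a difference of two functions of the form $\log\sum_Te^{\lambda_T}$, each over a fixed family of sets. Each has $V$-gradient of norm at most $C_A\sqrt n$. If $\lambda_T^{(i)}$ is obtained by flipping $X_i$, then
$$\sum_i(\lambda_T-\lambda_T^{(i)})^2\le C_A(n+\|V\|^2)\qquad\text{for every }T.$$
By Jensen's inequality, this flip decreases $\log\sum_Te^{\lambda_T}$ by at most the Gibbs average of $\lambda_T-\lambda_T^{(i)}$. The one-sided Efron–Stein inequality and the Gaussian Poincaré inequality give $\operatorname{Var}\Phi(s)\le C_An$ on $[1,A]$.

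At $s=1$, we have $I(X;Y)\le\frac12\log\det(I+H_*^2)\le n(\frac12\log2+\frac1{10})$. By Jensen's inequality, $\mathbb E\Phi$ is at least the conditional entropy of $X$ minus the logarithm of the size of the ball. So $\mathbb E\Phi(1)\ge n/5$.

At $s=A$, the signs of $H_*^{-1}Y$ have error rate at most $e^{-A/2}$. A posterior sample is therefore at expected distance at most $2e^{-A/2}n$ from $X$. So $\Phi(A)\le1$ with probability at least $\frac12$, and $\mathbb E\Phi(A)\le C_A\sqrt n$.

For large $t$, continuity provides $s$ with $\mathbb E\Phi(s)=t\sqrt n$. Chebyshev's inequality completes the proof. ∎

Set $H_0=\sqrt sH_*$ for this $s$, so that $I\preceq H_0\preceq2rA^{3/2}I$. Write $Y^0=H_0X+V$. With $\ell=\lfloor\min(L/4,\sqrt n)\rfloor$ and a small constant $\tau$, define
$$g=\frac\tau{\sqrt n}\sum_{j=1}^\ell\theta_jb_{k_j},\qquad S=(H_0+G)X,\qquad Y_s=\sqrt sS+V .$$
The $\theta_j$ are independent uniform signs. The delays $k_j$ are independent, uniform on $\mathbb Z_n$, and known to the receiver. All informations below are conditional on the delays.

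From now on, $s$ ranges over $[1,s_+]$, where $s_+=1+u/\sqrt n$ and $u$ is a large constant. Give the receiver $O=\sqrt{s_+}(h_0+g)+N/\sqrt n$. From this it can simulate the training output for any $s\le s_+$. We show that $I(\theta;Y_s,O)$ rises by order $\ell$ across this short interval.

**Step 1: below the threshold.** Let $Y'=n^{-1/4}X+V'$, with fresh standard Gaussian noise $V'$, and let $\bar X=\mathbb E[X|Y^0,Y']$. Given $X$, the likelihood ratio of $Y'$ against pure noise is at most $e^{\sqrt n}$ with probability $1-o(1)$.

Suppose first that $Y'$ is replaced by pure noise. The probability that a decoder comes within distance $d_1n/2$ of $X$ while the event of Proposition D.2 holds is then at most $2e^{-t\sqrt n/2}$. By a change of measure, every decoder based on the true pair $(Y^0,Y')$ makes more than $d_1n/2$ errors with probability at least $\frac12$. Hence
$$\mathbb E\|X-\bar X\|^2\ge d_1n/4 . \tag{13}$$

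Let $p_0$ refer to the model with $g=0$. By Bayes' rule,
$$I(\theta;Y_1)\le\mathbb E\log\frac{p(Y_1|\theta)}{p_0(Y_1)}=\tfrac12\mathbb E\|GX\|^2-\mathbb E\log p(X|Y_1,\theta)+\mathbb E\log p_0(X|Y_1).$$
For fixed $(X,V)$, the function $\log p_0(X|Y_1)$ is concave in $\theta$. The last term is therefore at most $\mathbb E\log p_0(X|Y^0)$.

Also, $(H_0+G)^\top(H_0+G)=H_0^2+G^\top G$. Given $\theta$, observing $Y_1$ is thus equivalent to observing $Y^0$ and $GX+V'$. It follows that
$$I(\theta;Y_1)\le\tfrac12\tau^2\ell-I(X;GX+V'\,|\,Y^0,\theta).$$

By the Paley–Zygmund inequality, each $\omega\neq0$ satisfies $|\hat g(\omega)|^2\ge\tau^2\ell/(2n)$ with probability at least $\frac1{12}$. Degrade $GX+V'$ to SNR $\tau^2\ell/(2n)$ on these frequencies and zero elsewhere. This observation is less informative than $Y'$, and $X-\bar X$ is independent of $g$. The I-MMSE relation and (13) give
$$I(X;GX+V'\,|\,Y^0,\theta)\ge\frac{\tau^2\ell}{4n}\cdot\frac1{12}\Big(\frac{d_1n}4-1\Big).$$
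Adding $I(\theta;O)\le s_+\tau^2\ell/2$, we obtain
$$I(\theta;Y_1,O)\le\tfrac12\tau^2\ell\,\big(2-d_1/100+o(1)\big). \tag{14}$$

**Step 2: decoding above the threshold.** Fix $j$. Let $\mathbb P_0$ be the model in which $\theta_j=0$ and the other signs remain unknown. We claim that, under $\mathbb P_0$, the MMSE of $X$ given $Y_{s_+}$ is at most $13d_0n$.

The observation $Y_{s_+}$ is equivalent to $Y_1$ together with $Y''=\sqrt{s_+-1}\,S+V''$, where $V''$ is fresh noise. For each candidate sign vector, filter $Y_1$ by $\hat h_0/(\hat h_0+\hat g)$, which has modulus at most one. Add noise to make the total noise white. For the true signs, this simulates $Y^0$.

Draw $\lceil e^{3t\sqrt n}\rceil$ samples from $p_0$ given each simulated output. The combined list has size at most $e^{4t\sqrt n}$. By Proposition D.2, it contains a word within distance $d_0n$ of $X$ with probability at least $1-d_0-o(1)$.

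Select the word $x$ in the list that maximizes $\langle x,H_0^{-1}Y''\rangle/\sqrt{s_+-1}$. The list is independent of $V''$, and $\mathbb E\|GX\|^2\le\ell$. So, with probability $1-o(1)$, this score differs from $\langle x,X\rangle$ by at most $n\sqrt{10t/u}+o(n)$, uniformly over the list. For large $u$, the selected word is within distance $2d_0n$ of $X$. This proves the claim.

**Step 3: information above the threshold.** For the complete data, the likelihood ratio of $\theta_j=\pm1$ against $\mathbb P_0$ is $e^{\pm\tau\zeta-\tau^2v/2}$, where
$$\zeta=\sqrt{s_+}\,\Big(\frac{\langle b_{k_j}*X,V\rangle}{\sqrt n}+\langle b_{k_j},N\rangle\Big).$$
Given $X$ and the delays, $\zeta\sim\mathcal N(0,v)$ under $\mathbb P_0$, with $v\le4$. Moreover, $\mathbb E_0\zeta^2=2+o(1)$.

Put $\bar\zeta=\mathbb E_0[\zeta|Y_{s_+},O]$. Pinsker's inequality and Taylor expansion of the likelihood ratio give
$$2I(\theta_j;Y_{s_+},O)\ge\mathbb E\big(\mathbb E[\theta_j|Y_{s_+},O]\big)^2\ge2\tau\,\mathbb E[\theta_j\bar\zeta]-\tau^2\,\mathbb E\bar\zeta^2\ge\tau^2\,\mathbb E_0\bar\zeta^2-C\tau^3 .$$

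Let primes now denote a posterior sample under $\mathbb P_0$. Then $\mathbb E_0\zeta^2-\mathbb E_0\bar\zeta^2\le\mathbb E_0(\zeta-\zeta')^2$. The joint law of the truth and the sample does not depend on $k_j$. Averaging over $k_j$ by Parseval's identity gives
$$\mathbb E_0(\zeta-\zeta')^2\le\frac Cn\sum_\omega\mathbb E_0\big|\tilde X\tilde V^*-\tilde X'\tilde V'^*\big|^2+\frac Cn\,\mathbb E_0\|N-N'\|^2 .$$

The last term is $O(\ell/n)$. The four Fourier coefficients in the sum have bounded eighth moments. By the Cauchy–Schwarz inequality and Step 2, the first term is at most
$$C\big(\tfrac1n\mathbb E_0\|X-X'\|^2\big)^{1/2}+C\big(\tfrac1n\mathbb E_0\|V-V'\|^2\big)^{1/2}\le CrA^{3/2}\sqrt{d_0}+o(1).$$
Since the $\theta_j$ are independent, summing over $j$ yields
$$I(\theta;Y_{s_+},O)\ge\tfrac12\tau^2\ell\,\big(2-CrA^{-1/2}-C\tau-o(1)\big). \tag{15}$$

**Step 4: conclusion.** Choose $A$ large and then $\tau$ small. The right sides of (15) and (14) then differ by at least $c_r\ell$. Fix delays for which the information rises by this much. Let $D$ contain the support of $h_0$ and all $\pm k_j$.

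By the I-MMSE relation, some $s\in[1,s_+]$ satisfies
$$\mathbb E\big\|\mathbb E[S|Y_s,\theta]-\mathbb E[S|Y_s,O]\big\|^2=2\frac d{ds}I(\theta;Y_s,O)\ge c_r\ell\sqrt n .$$
The channels $h=\sqrt s(h_0+g)$ lie in $\mathcal H(D,M_r)$, because $\hat g$ is imaginary and $|\hat g|\le2$. We have $\mathbb E[S|Y_s,\theta]=(H_0+G)\phi_h$. So every estimator $\phi$ satisfies
$$c_r\ell\sqrt n\le\mathbb E\|H_0\phi-(H_0+G)\phi_h\|^2\le2\|H_0\|^2\,\mathbb E\|\phi-\phi_h\|^2+2\ell .$$
The average regret over $\theta$ is therefore at least $c_r\ell/\sqrt n$, for a smaller $c_r$. ∎

### E. Proof of Theorem 4

**(a)** Constants may depend on $P$, $k$ and $M$. We may assume that $n$ is large and $L\le\sqrt n$. Let $\mathcal G\subset\mathcal H(D,M)$ be an $n^{-2}$-net with $\log|\mathcal G|\le CL\log n$.

Apply Proposition B.1 without $O$, taking $Z$ to be the net point nearest to $h$. The argument for (2) gives an estimator $\psi(Y)$ with
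$$\sup_h\mathbb E_h\|\psi-H\phi_h\|^2\le CL\sqrt n\log n .$$

We identify the channel by the cumulant criterion of [15], [16]. For $g\in\mathcal G$, put $v=g^{-1}*h$, and let $\kappa_j$ denote the cumulants of $P$. An entry of $G^{-1}Y$ has variance $\kappa_2\|v\|^2+\|g^{-1}\|^2$ and $k$th cumulant $\kappa_k\sum_i v_i^k$.

Estimate its moments of order $j\le k$ by averaging over the entries. In these averages, replace $y^j$ by its tangent lines outside $|y|\le C\sqrt{\log n}$. The bias is at most $1/n$, since the entries are sub-Gaussian. Each average is a difference of two convex functions of $(X,V)$, with Lipschitz constant $C(\log n)^{(k-1)/2}/\sqrt n$.

Convex Lipschitz functions of independent bounded or Gaussian variables have sub-Gaussian deviations [10]. So, with probability at least $1-n^{-2}$, both cumulants are estimated for all $g\in\mathcal G$ within
$$\epsilon=C(\log n)^{k/2}\sqrt{L/n}.$$

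Choose $\bar h\in\mathcal G$ to minimize the estimated value of $\big|\|v\|^2-1\big|+\big|\sum_i v_i^k-1\big|$. Comparison with the net point nearest to $h$ shows that the true value at $\bar h$ is $O(\epsilon)$. Since $|\sum_i v_i^k|\le\|v\|_\infty^{k-2}\|v\|^2$, we get $\|v\|_\infty\ge1-C\epsilon$. Thus $\|v-u\|^2\le C\epsilon$ for the filter $u$ of some signed shift $U$.

For $\phi=\bar H^{-1}\psi$,
$$\|\phi-U\phi_h\|^2\le2\|\psi-H\phi_h\|^2+2n\|v-u\|^2\max_\omega|\widetilde{\phi_h}(\omega)|^2 .$$
By Jensen's inequality, $\mathbb E\max_\omega|\widetilde{\phi_h}|^2\le\mathbb E\max_\omega|\tilde X|^2\le C\log n$. The failure event contributes $O(1/n)$ to the regret. Hence the regret is at most $C(L/\sqrt n+\epsilon)\log n$. Finally, $\sqrt L(\log n)^{k/2}\le L+\log^kn$.

**(b)** We show that, under the prior of Appendix D, the receiver can find the alignment itself. We may clip $\phi$ to $[-1,1]^n$. Put $Y^*=H_0^{-1}Y_s/\sqrt s$, and let $\bar U$ maximize $\langle U\phi,Y^*\rangle$. We have
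$$\mathbb E\max_U\big(\langle UX,Y^*\rangle-\operatorname{tr}U\big)^2\le Cn(\ell+\log n).$$
By Jensen's inequality, the same bound holds with $\phi_h$ in place of $X$. So, except with probability $C(\ell+\log n)/n$, we have $\|Y^*\|\le5\sqrt n$ and
$$|\langle U\phi_h,Y^*\rangle-\operatorname{tr}U|\le n/10\qquad\text{for all }U.$$

The identity has trace $n$, and every other signed shift has trace at most $0$. On the event above, $\bar U$ is therefore the best alignment whenever $\min_U\|U\phi-\phi_h\|\le\sqrt n/100$. In all cases, $\|\bar U\phi-\phi_h\|^2\le4n$. Hence
$$\mathbb E\|\bar U\phi-\phi_h\|^2\le C\,\mathbb E\min_U\|U\phi-\phi_h\|^2+C(\ell+\log n).$$
The left side is at least $c_r\ell\sqrt n$ by Appendix D. ∎
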